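# WHY MCPC HAS A MEMORIZATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear–Gaussian network trained by Monte Carlo predictive coding (MCPC) keeps the top noise direction of its training set exactly when the sampler's ridge is below the Marchenko–Pastur scale. We give a short, self-contained proof of this criterion and of the two theorems under it. Multiplying the Hebbian update by one matrix on each side shows that learning compares each data eigenvalue with a single scalar function. That function increases because the slope of a chord of a convex curve does. A rank inequality removes the signal from the spectral question, and a bidiagonal matrix locates the noise edge. No limit theorem of random matrix theory is used. The proof covers every signal rank $r=o(n)$, as the criterion is stated, whereas the original proof treats fixed rank.

## 1 INTRODUCTION

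In predictive coding, a network explains its input by latent causes and learns from the error that remains. MCPC (Oliviers et al., 2024) samples those causes with a Langevin chain, so the covariance of the samples enters the weight update as a ridge. *Why MCPC Generalizes* (Anonymous, 2027), called the source below, computes this ridge (its Theorem 3.2) and derives a threshold for each learned mode (Theorem 3.3). These lead to its main result, a criterion for keeping finite-sample noise (Theorem 3.4). We prove all three under the same numbers.

**Three questions.**

**Q1** Why does learning reduce to one scalar comparison per mode? (§3.2)

**Q2** Why does that comparison have a single threshold? (§§3.3–3.4)

**Q3** How much random matrix theory does the criterion need? (§3.5)

**The idea.** The prediction error contains the inverse of the model covariance $M$, and the posterior mean contains the inverse of the posterior precision $H$. Clearing both inverses turns the learning rule into

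$$M\dot WH=\alpha\big[\widehat\Sigma_yW-Wg(H)\big]$$

for a scalar function $g$. Once $g$ is known to increase, a mode survives exactly when its data eigenvalue exceeds the value of $g$ at zero weight.

**Contribution.** (i) The identity above replaces the mode-by-mode expansion of the update (Q1). (ii) One convexity remark shows that $g$ increases from $0$ to $\infty$, with no case distinction (Q2). (iii) A half-page argument replaces the spiked-covariance theorem of Baik and Silverstein (2006) and reaches $r=o(n)$ (Q3). As a by-product, sub-threshold directions are erased from every initialization. Two boundary clauses of the source are false if read literally, and §4.2 gives the counterexamples.

**Borrowed, and new.** Theorems 3.2–3.4 are the source's, and we know no proof of the criterion other than the one given there. We share with it the standard variance recursion and the sign analysis of a scalar equation. For exact posterior sampling, our identity is the likelihood gradient of Tipping and Bishop (1999). The rank inequality is Weyl's, and the bidiagonal reduction is Silverstein's (1985). What we add is the identity for a general ridge, the chord argument, and the resulting elementary route to the criterion.

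## 2 MODEL AND ALGORITHM

### 2.1 The linear–Gaussian coder

The latent is $z\sim\mathcal N(0,\sigma_H^2I_m)$ and the observation is $y\mid z\sim\mathcal N(Wz,\sigma_O^2I_n)$. The posterior precision, posterior mean and model covariance are

$$H=\sigma_H^{-2}I+\sigma_O^{-2}W^\top W,\qquad m_y=\sigma_O^{-2}H^{-1}W^\top y,\qquad M=\sigma_O^2I+\sigma_H^2WW^\top .$$

Put $\theta=\sigma_O^2\sigma_H^2$ and $\lambda_\perp=\sigma_H^{-2}$. The centred training points are the columns of $Y\in\mathbb R^{n\times N}$. The matrix $\widehat\Sigma_y=YY^\top/N$ has eigenvalues $c_1\ge c_2\ge\cdots$ and orthonormal eigenvectors $u_j$.

### 2.2 The sampler and the learning flow

For each datum, inference runs the chain

$$z_{k+1}=z_k-\bar\eta H(z_k-m_y)+\sqrt{2\bar\eta}\,\xi_k,\qquad z_0=m_y,\tag{1}$$

with independent $\xi_k\sim\mathcal N(0,I)$. The *accumulating rule* averages $z_k$ and $z_kz_k^\top$ over $k=b+1,\dots,b+S$ and over any number of chains. The *stable range* of precisions is $[\lambda_\perp,2/\bar\eta)$.

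Write $\langle\cdot\rangle_y$ for the expected statistic delivered for datum $y$. An inference rule *has ridge $\phi$* if

$$\langle z\rangle_y=m_y,\qquad \langle zz^\top\rangle_y=m_ym_y^\top+\phi(H).\tag{2}$$

Learning is the expected Hebbian flow at rate $\alpha>0$,

$$\dot W=\frac\alpha N\sum_{a=1}^N\big\langle (y_a-Wz)z^\top\big\rangle_{y_a}.\tag{3}$$

### 2.3 What retention means here

Call $W$ *aligned* if $W=\sum_js_ju_jv_j^\top$, where the sum runs over at most $m$ data eigenvectors, the $v_j$ are orthonormal and $s_j\ge0$. Mode $j$ has precision $\lambda_j=\lambda_\perp+s_j^2/\sigma_O^2$. A mode started at $s_j>0$ is *erased* if $s_j\to0$, and *retained* otherwise. For a signal of rank $r$, the top fluctuation direction is $u_{r+1}$.

## 3 THE ANALYSIS THROUGH ONE INCREASING FUNCTION

### 3.1 Standing assumptions

As in the source, $\bar\eta$ is frozen along the flow. As in its proofs, $\phi$ is locally Lipschitz, so solutions are unique. Define

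$$g(\lambda)=\theta\lambda^2\phi(\lambda),\qquad C_\perp=\phi(\lambda_\perp),\qquad c_{\rm thr}=g(\lambda_\perp)=\frac{\sigma_O^2}{\sigma_H^2}\,C_\perp .$$

All proofs are in App. A.

### 3.2 Step one — clear the inverses

**Proposition 3.1** (The flow without inverses). For every ridge $\phi$ and every $W$,

$$M\dot WH=\alpha\big[\widehat\Sigma_yW-Wg(H)\big].\tag{4}$$

### 3.3 Step two — the ridge is the slope of a chord

**Theorem 3.2** (The ridge of a finite chain). For all $\bar\eta>0$, $b\ge0$ and $S\ge1$, the accumulating rule has a polynomial ridge $\phi$, and $g$ increases strictly from $0$ to $\infty$ on $(0,\infty)$. For $\bar\eta\lambda<2$,

$$\phi(\lambda)=\frac{\Phi(\lambda)}{\lambda(1-\bar\eta\lambda/2)},\qquad \Phi(\lambda)=1-\frac1S\sum_{k=b+1}^{b+S}(1-\bar\eta\lambda)^{2k}.\tag{5}$$

Summing the geometric series gives the source's expression for $\Phi$.

### 3.4 Step three — each mode compares its eigenvalue with $g$

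**Theorem 3.3** (Decoupling, threshold and limit).

**(i)** For every $\phi$, an aligned $W$ stays aligned with the same $u_j,v_j$, and

$$\dot s_j=\frac{\alpha s_j}{\theta\lambda_j^2}\,\big[c_j-g(\lambda_j)\big].\tag{6}$$

**(ii)** Let $J$ be an interval with least element $\lambda_\perp$, for example the stable range. Assume that **(H1)** $g$ is non-decreasing on $J$ and **(H2)** $g>c_j$ somewhere on $J$. From any $s_j>0$ with $\lambda_j\in J$, the mode converges monotonically to an equilibrium.

- If $c_j>c_{\rm thr}$, the limit is positive. The positive equilibria solve $g(\lambda_j)=c_j$ and form an interval. If $g$ increases strictly, there is exactly one, and it attracts all these starting points.
- If $c_j\le c_{\rm thr}$, the limit is zero, except in the degenerate case where $g\equiv c_j$ on a right neighbourhood of $\lambda_\perp$.

**(iii)** For the fully mixed accumulating rule ($\Phi\equiv1$), the limiting amplitude satisfies $\sigma_H^2s_j^2\to(c_j-\sigma_O^2)_+$ as $\bar\eta\to0$. This is the maximum-likelihood amplitude of probabilistic PCA.

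### 3.5 Step four — the threshold meets the noise edge

**Theorem 3.4** (Memorization criterion). Let the data matrix be $X+\sigma_OG$, with or without its sample mean subtracted. Here $G$ has independent standard normal entries, $X$ is any matrix of rank at most $r=o(n)$, and $n/N\to\gamma\in(0,\infty)$. Use the accumulating rule with $\bar\eta<2\sigma_H^2$ and $m>r$, from an aligned $W$ with $s_{r+1}>0$. Suppose $C_\perp$ stays bounded away from $\sigma_H^2(1+\sqrt\gamma)^2$. Then almost surely, for all large $n$,

$$u_{r+1}\text{ is retained}\iff C_\perp<\sigma_H^2\big(1+\sqrt{n/N}\big)^2,\qquad C_\perp=\frac{\sigma_H^2\,\Phi(\sigma_H^{-2})}{1-\bar\eta/(2\sigma_H^2)}.\tag{7}$$

The precision of a retained mode tends to $g^{-1}(c_{r+1})$. This point lies in the stable range exactly when (H2) holds there. Otherwise a mode started in that range grows through all of it.

### 3.6 Step five — erasure needs no alignment

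The source leaves open whether the flow approaches the aligned set. Identity (4) settles this too. The result is not used in the proofs above.

**Corollary 3.5** (Any initialization). Under the accumulating rule, every solution of (3) exists for all $t\ge0$ and approaches the set of aligned equilibria. Moreover $u_j^\top W\to0$ whenever $c_j\le c_{\rm thr}$.

## 4 COMPARISON WITH THE SOURCE

### 4.1 What has become simpler?

Table 1: **The two proofs, link by link.**

| link | source | here |
|---|---|---|
| decoupling | three matrix expansions and a scalar cancellation (App. B.4) | read off from (4) |
| monotonicity | two formulas, one on each side of $\bar\eta\lambda=1$ (Lemma B.2) | convexity of $x^{2k}$ |
| retention | separate outcomes according to (H2) (App. B.6) | one case, since $g$ maps onto $(0,\infty)$ |
| effect of the signal | Baik–Silverstein theorem | one rank inequality |
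| noise edge | Baik–Silverstein theorem | a bidiagonal matrix and constant test vectors |
| ranks covered | fixed $r$ | $r=o(n)$ |

The largest saving is in the spectral step. The Baik–Silverstein theorem rests on a Stieltjes-transform analysis of spectral supports and on the exact separation theorem of Bai and Silverstein (1999). App. A.4 replaces all of this.

### 4.2 Which two clauses need correcting?

Both examples take $\sigma_H=\sigma_O=1$. Neither affects criterion (7).

**A tie under (H1) alone.** The source's Theorem 3.3(ii) says that the limit is positive only if $c_j>c_{\rm thr}$. Take $g(\lambda)=\max\{1,\lambda-1\}$ on $J=[1,4)$, and $c_j=c_{\rm thr}=1$. Then (H1) and (H2) hold, yet every $s_j\in(0,1]$ is an equilibrium. So the exception in our statement is necessary. It never arises for the accumulating rule.

**Unbounded growth.** A parenthesis in the source's Theorem 3.4 says that a retained mode grows without bound when (H2) fails. Take $\bar\eta=1$, $b=0$ and $S=1$, so that $g(\lambda)=2\lambda^2$. For $c_{r+1}=18$, (H2) fails on the stable range $[1,2)$, but the precision tends to $3$. What holds at a frozen step is growth through the whole stable range, which is the only range on which the source defines its ridge.

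## 5 RELATED WORK, DISCUSSION AND CONCLUSIONS

**Related work.** The law of an unadjusted Langevin chain with a Gaussian target is well known (see Mitra and Wibisono, 2024, App. G). Per-mode thresholds also govern posterior collapse in linear variational autoencoders (Lucas et al., 2019; Wang and Ziyin, 2022). Reading stationary points through their singular vectors, as in Corollary 3.5, follows Tipping and Bishop (1999).

**Relation to random matrix theory.** We claim no novelty for the limit of $c_{r+1}$. Given the rank inequality, it also follows from the Marchenko–Pastur law (1967) and Geman's (1980) limit for the largest noise eigenvalue. We prove it directly so that no difficulty is left inside a citation. Test vectors in the leading corner of a banded model are a standard device (for example, Ledoux and Rider, 2010). Cai et al. (2020) and Shmalo (2026) obtain much finer information at growing rank, with heavier tools.

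**Conclusions, answering Q1–Q3.** **A1.** With its inverses cleared, the update is the difference between $\widehat\Sigma_yW$ and $Wg(H)$. **A2.** The ratio of sampled to posterior variance is proportional to a chord slope of a convex function, so $g$ crosses each positive level once. **A3.** Rotation invariance and a chi tail bound suffice.

**Limitations.** The scope is the source's: a linear coder, the expected flow, a frozen step and chains started at the posterior mean. Retention of $u_{r+1}$ still assumes that a mode is aligned with it. Corollary 3.5 does not say which of the directions above threshold are chosen.

## A THE PROOFS

Write $\varsigma_p(A)$ for the $p$-th largest singular value of $A$. We use two consequences of the min–max principle (Horn and Johnson, 1991, Ch. 3).

- If $\operatorname{rank}(A-A')\le r$, then $\varsigma_{p+r}(A)\le\varsigma_p(A')$.
- Deleting rows or columns, or multiplying by an orthogonal projection, increases no singular value.

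### A.1 The identity

*Proof of Proposition 3.1.* The definitions give $MW=\theta WH$ and $Hm_y=\sigma_O^{-2}W^\top y$. Hence $MWm_y=\sigma_H^2WW^\top y$, that is, $M(y-Wm_y)=\sigma_O^2y$. By (2),

$$M\,\big\langle(y-Wz)z^\top\big\rangle_y\,H=M(y-Wm_y)\,(Hm_y)^\top-MW\phi(H)H=yy^\top W-Wg(H).$$

Average over the data. □

### A.2 The chord

*Proof of Theorem 3.2.* In an eigenbasis of $H$, the coordinates of $z_k-m_y$ are independent and centred. Fix an eigenvalue $\lambda$ and put $x=\bar\eta\lambda-1$. By (1), that coordinate has variance $\phi_k(\lambda)=2\bar\eta\sum_{i=0}^{k-1}x^{2i}$. So (2) holds with $\phi$ the average of $\phi_{b+1},\dots,\phi_{b+S}$. Since $\bar\eta\lambda=1+x$,

$$\lambda\phi_k(\lambda)=2\big(1+x+\dots+x^{2k-1}\big)=2\,\frac{1-x^{2k}}{1-x}.$$

Averaging over $k$ gives (5).

The last fraction is the slope of the chord of the strictly convex function $x^{2k}$ between $x$ and $1$ (the tangent, at $x=1$). It therefore increases strictly with $x$, and it vanishes at $x=-1$, where $\lambda=0$. So $\lambda\phi(\lambda)$ is positive and increasing for $\lambda>0$, and $g=\theta\lambda\cdot\lambda\phi$ increases strictly from $0$ to $\infty$. □

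### A.3 The modes

*Proof of Theorem 3.3.* **(i)** For aligned $W$ we have $Hv_j=\lambda_jv_j$ and $Mu_j=\theta\lambda_ju_j$. So (4) reads $\dot W=\sum_j\dot s_ju_jv_j^\top$ with $\dot s_j$ given by (6). Solving these scalar equations gives an aligned solution of (3), and solutions are unique.

**(ii)** For $s_j>0$, the velocity has the sign of $c_j-g(\lambda_j)$. Choose $\bar\lambda\in J$ with $g(\bar\lambda)>c_j$. By (H1), $\lambda_j$ never exceeds $\max\{\lambda_j(0),\bar\lambda\}$. A solution of a scalar autonomous equation that stays in a compact interval is monotone and converges to an equilibrium.

The positive equilibria are the solutions of $g(\lambda)=c_j$ with $\lambda>\lambda_\perp$. By (H1) they form an interval, which has at most one point if $g$ increases strictly. If $c_j>g(\lambda_\perp)$, the velocity is positive for small $s_j>0$, so the limit is not zero. If $c_j\le g(\lambda_\perp)$, a positive equilibrium at $\lambda$ forces $g\equiv c_j$ on $[\lambda_\perp,\lambda]$. Outside that case the limit is zero.

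**(iii)** Now $g(\lambda)=\theta/(\lambda^{-1}-\bar\eta/2)$, which increases strictly to $\infty$ on the stable range, so (ii) applies. Solve $g(\lambda_j)=c_j$ and use $\theta\lambda_j=\sigma_O^2+\sigma_H^2s_j^2$. The limiting amplitude satisfies

$$\sigma_H^2s_j^2=\Big(\frac{c_j}{1+\bar\eta c_j/(2\theta)}-\sigma_O^2\Big)_+ .$$

Let $\bar\eta\to0$. □

### A.4 The edge and the criterion

**Lemma A.1** (The top of pure noise). If $1\le p=o(n)$, then almost surely $\varsigma_p(G)=\sqrt N+\sqrt n+o(\sqrt n)$.

*Proof.* Transposing if necessary, assume $n\le N$.

**Two diagonals.** Let $\chi_d$ denote the length of a standard normal vector in $\mathbb R^d$. Apply an orthogonal map to the columns, chosen from the first row alone, to make that row $(\chi_N,0,\dots,0)$. Then apply one to rows $2,\dots,n$, chosen from their first entries alone, to make those entries $(\chi_{n-1},0,\dots,0)^\top$. By rotation invariance, the lower right $(n-1)\times(N-1)$ block is again standard normal. Repeating inside it shows that $G$ has the singular values of an $n\times n$ lower bidiagonal matrix $T$ with

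$$T_{ii}\sim\chi_{N-i+1},\qquad T_{i+1,i}\sim\chi_{n-i}.$$

**Their size.** Chernoff's bound, with $\mathbb Ee^{h\chi_d^2}=(1-2h)^{-d/2}$, bounds the upper ($q>1$) or lower ($0<q<1$) tail of $\chi_d$ at $q\sqrt d$ by

$$\big(qe^{(1-q^2)/2}\big)^d\le e^{-d(q-1)^2/2},$$

where we used $q\le e^{q-1}$. Thus $\mathbb P(|\chi_d-\sqrt d|>n^{1/4})\le2e^{-\sqrt n/2}$. By a union bound and Borel–Cantelli, almost surely for all large $n$, each of the $2n-1$ entries is within $n^{1/4}$ of its $\sqrt d$.

**Upper bound.** Splitting $T$ into its two diagonals gives $\varsigma_p(T)\le\|T\|\le\sqrt N+\sqrt n+2n^{1/4}$.

**Lower bound.** Put $\ell=\lfloor\sqrt{n/p}\rfloor$, so that $\ell\to\infty$ and $p(\ell+1)=o(n)$. Keep the first $p(\ell+1)$ rows and columns of $T$, then delete those whose index is a multiple of $\ell+1$. What remains is block diagonal, with $p$ blocks of size $\ell$. Uniformly over the blocks, the diagonal entries are $\sqrt N+o(\sqrt n)$ and the subdiagonal entries are $\sqrt n+o(\sqrt n)$. Each block $A$ therefore has

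$$\|A\|\ge\frac{\mathbf 1^\top A\mathbf 1}{\ell}=\sqrt N+\Big(1-\frac1\ell\Big)\sqrt n+o(\sqrt n).$$

So the submatrix has $p$ singular values at least this large, and hence so does $T$. □

*Proof of Theorem 3.4.* By Theorem 3.2, $g$ is strictly increasing and unbounded. So Theorem 3.3(ii) applies on $J=[\lambda_\perp,\infty)$, whatever $c_{r+1}$ is, and gives

$$u_{r+1}\text{ is retained}\iff c_{r+1}>\sigma_O^2C_\perp/\sigma_H^2.\tag{8}$$

A retained mode moves monotonically to the precision $g^{-1}(c_{r+1})$. This is below $2/\bar\eta$ exactly when $g$ exceeds $c_{r+1}$ somewhere on the stable range, which is (H2). The formula for $C_\perp$ is (5) at $\lambda_\perp$.

It remains to locate $c_{r+1}$. The signal changes $\sigma_OG$ by rank at most $r$. Subtracting the sample mean is a multiplication by an orthogonal projection, and is also a change of rank at most one. With or without it,

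$$\sigma_O\,\varsigma_{2r+2}(G)\le\varsigma_{r+1}(Y)=\sqrt{Nc_{r+1}}\le\sigma_O\,\varsigma_1(G).$$

By Lemma A.1, $c_{r+1}\to\sigma_O^2(1+\sqrt\gamma)^2$ almost surely. Since $C_\perp$ stays away from equality, (8) becomes (7) for all large $n$. □

### A.5 Any initialization

*Proof of Corollary 3.5.* Let $\Gamma$ be a polynomial with $\Gamma'=g$, and put

$$V(W)=\tfrac12\big[\sigma_O^2\operatorname{tr}\Gamma(H)-\operatorname{tr}(W^\top\widehat\Sigma_yW)\big].$$

Then $\nabla V=Wg(H)-\widehat\Sigma_yW$, so (4) gives

$$\dot V=-\alpha\,\big\|M^{-1/2}\,\nabla V\,H^{-1/2}\big\|_F^2\le0.$$

Since $2V\ge\sigma_O^2\operatorname{tr}(\Gamma(H)-c_1H)$ and $g\to\infty$, the sublevel sets of $V$ are compact. Solutions are therefore bounded and exist for all $t\ge0$. LaSalle's principle (1960) says that a bounded trajectory of a flow with $\dot V\le0$ approaches the set $\{\dot V=0\}$. Here that is the set of equilibria, $\widehat\Sigma_yW=Wg(H)$.

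At an equilibrium, let $u,v$ be left and right singular vectors with singular value $s>0$. Applying the equation to $v$ gives $\widehat\Sigma_yu=g(\lambda_\perp+s^2/\sigma_O^2)\,u$. So $u$ is a data eigenvector with eigenvalue above $c_{\rm thr}$. Every limit point is thus aligned, for some choice of data eigenbasis, and satisfies $u_j^\top W=0$ whenever $c_j\le c_{\rm thr}$. □
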